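# Lossless Membership Functions and Worst-Case Rule Counts for Fuzzy $H_\infty$ Filters and Controllers of Free Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** With mismatched premises, the designer of a fuzzy $H_\infty$ filter chooses its membership functions and its number of rules. This paper determines how to choose them when the filter order is free. The plant is a continuous-time $p$-rule Takagi–Sugeno model. Its membership values are measured and may vary arbitrarily fast, and its unknown bounded delay satisfies $\dot\tau\le\rho<1$. The benchmark is the best attenuation level of all finite-order linear filters scheduled on the current membership values.

If all rules share one noise feedthrough matrix, the $p(p+1)/2$ membership functions $\phi_i^2$ and $2\phi_i\phi_j$ reach the benchmark to any accuracy. This number is sharp: for one plant they give zero error, while filters with fewer rules and any order have levels bounded away from zero. With rule-dependent feedthrough and at most $m$ outputs and $m$ noise inputs, the worst-case number is $\Theta(p^2m^2)$ for $p\ge3$, $m\ge2$. With a known rate bound on the membership values and continuous scheduling, it is exactly $p$. The upper bounds also hold for output-feedback control with a constant control weight. No form of Lyapunov function is assumed.

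## 1. Introduction

Takagi–Sugeno (T–S) models are a standard tool for $H_\infty$ filtering of nonlinear time-delay systems. The usual designs give the filter the membership functions of the plant, and lower the certified attenuation level by refining the Lyapunov–Krasovskii analysis (Lin et al., 2008; Huang et al., 2011). Following Lam and Narimani (2009), Ma et al. (2022) allowed the filter to have its own membership functions and its own number of rules. They gave sufficient LMI conditions for a given choice.

That work leaves the choice itself open. It does not say whether the matched choice is best, or whether additional rules keep lowering the attainable level. Comparing sufficient conditions cannot settle these questions, because a difference between two certified levels may be caused by the certificates.

The closest earlier results fix a class of Lyapunov functions. For delay-free plants with a common quadratic Lyapunov function, Becker and Packard (1994) solved the gain-scheduling problem. In that setting, Apkarian et al. (1995) showed that matched controllers suffice when the control and measurement matrices are constant. Li et al. (2000) used quadratic and cubic products of membership functions for quadratic stabilization, so product memberships are not new. Meijer et al. (2023) proved that polytopic observer gains lose nothing for poly-quadratic detectability in discrete time, with a constant output matrix. Blanchini et al. (2009) avoided quadratic Lyapunov functions by enlarging the compensator, but they treated stabilization with finitely many modes.

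This paper works with the true worst-case gain and lets the order be free. For measured membership values without a rate bound, we give an explicit finite family of membership functions that is as good as arbitrary linear scheduling on those values. Its size does not depend on the state dimension, the delay, the compensator order or the accuracy. With a common noise feedthrough matrix, the size is $p(p+1)/2$, and no smaller number works for all plants. To our knowledge, neither this bound nor its sharpness was known.

The proofs borrow three classical devices: the energy inequality of the LMS algorithm (Hassibi et al., 1996), chattering signals (Warga, 1972), and Carleman lifting (see Brockett, 1976). The idea of placing filters at the input and output of a compensator appears in Apkarian et al. (1995). Their fixed low-pass filters are replaced here by LMS filters, which preserve the gain bound under arbitrarily fast variation.

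Section 2 states the problem and an auxiliary lemma. Section 3 proves the upper and lower bounds. Section 4 works out two examples, and Section 5 concludes.

## 2. Preliminaries

**Plant Rule $i$** ($i=1,\dots,p$). IF the premise vector $\psi(t)$ is $\mathcal M^i$, THEN the plant has the matrices $A_i,A_{\tau i},B_i,G_i,C_i,C_{\tau i},D_i,E_i,E_{\tau i}$.

Let $\phi(t)$ be the vector of normalized membership values. It lies in a compact subset $\Phi$ of the simplex $\Delta_p=\{\phi\ge0:\sum_i\phi_i=1\}$. Write $A(\phi)=\sum_i\phi_iA_i$, and similarly for the other matrices. With $x_\tau(t)=x(t-\tau(t))$, the blended plant is

$$
\begin{aligned}
\dot x&=A(\phi)x+A_\tau(\phi)x_\tau+B(\phi)w+G(\phi)u,\\
y&=C(\phi)x+C_\tau(\phi)x_\tau+D(\phi)w,\\
e&=E(\phi)x+E_\tau(\phi)x_\tau+Hu.
\end{aligned}\tag{1}
$$

Here $y\in\mathbb R^m$, $w\in\mathbb R^{m_w}$, $u\in\mathbb R^{m_u}$, and $H$ is constant. Filtering is the case $G=0$, $H=-I$. Then $u=z_f$ estimates $z=Ex+E_\tau x_\tau$. We use *compensator* for both filters and controllers.

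A pair $(\phi,\tau)$ is *admissible* if $\phi:[0,\infty)\to\Phi$ is measurable and $\tau$ is continuously differentiable with

$$0\le\tau(t)\le h,\qquad \dot\tau(t)\le\rho,\tag{2}$$

where $0\le\rho<1$. The compensator knows $\phi(t)$ but not $\tau(t)$.

**Filter Rule $j$** ($j=1,\dots,c$). IF $\phi(t)$ is $\mathcal N^j$, THEN $\dot x_f=A_{fj}x_f+B_{fj}y$ and $u=C_{fj}x_f$.

With continuous membership functions $n=(n_1,\dots,n_c):\Phi\to\Delta_c$, this gives the *fuzzy compensator*

$$\dot x_f=\sum_{j=1}^cn_j(\phi)(A_{fj}x_f+B_{fj}y),\qquad u=\sum_{j=1}^cn_j(\phi)C_{fj}x_f.\tag{3}$$

Its matrices may be any matrix functions with entries in $\operatorname{span}(n)=\operatorname{span}\{n_1,\dots,n_c\}$. This space contains the constants.

We compare (3) with all *scheduled compensators*

$$\mathcal K:\quad \dot x_f=A_f(\phi)x_f+B_f(\phi)y,\qquad u=C_f(\phi)x_f+D_f(\phi)y,\tag{4}$$

whose matrices are arbitrary bounded Borel functions on $\Phi$. In both (3) and (4) the order is finite but unrestricted.

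We call $\mathcal K$ *stabilizing* if the closed loop is exponentially stable, uniformly over admissible pairs, for bounded Borel initial functions. Its *level* $\gamma(\mathcal K)$ is then the least $\gamma$ such that, with zero initial data,

$$\int_0^T|e|^2dt\le\gamma^2\int_0^T|w|^2dt\tag{5}$$

for all $T$, all $w$ and all admissible pairs. Otherwise $\gamma(\mathcal K)=\infty$.

**Rule selection problem.** Let $\gamma_*$ be the infimum of the level over (4), and $\gamma[n]$ its infimum over (3) for given $n$. Let $\gamma_c$ be the infimum of $\gamma[n]$ over all $n$ with $c$ rules. Then $\gamma_1\ge\gamma_2\ge\dots\ge\gamma_*$. Find membership functions that are *lossless*, meaning $\gamma[n]=\gamma_*$, with as few rules as possible.

We use the following notation. Signals lie in $L_2[0,\infty)$ and are extended by zero to negative times. Matrix functions act as multiplication operators. The operator $J\zeta=(\zeta,\zeta_\tau)$ is bounded by (2). Every closed loop has the form

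$$\dot\zeta=\mathcal AJ\zeta+\mathcal Bw,\qquad e=\mathcal CJ\zeta+\mathcal Dw.\tag{6}$$

Its *resolvent* $\mathcal R$ maps $f$ to the solution of $\dot\zeta=\mathcal AJ\zeta+f$ with zero initial data. Its input–output operator is $\mathcal T=\mathcal CJ\mathcal R\mathcal B+\mathcal D$. By causality, the level of a stabilizing compensator is $\sup\|\mathcal T\|$.

A compensator is stabilizing if and only if $\sup\|\mathcal R\|<\infty$. Necessity follows from variation of constants, since the admissible pairs are shift invariant. For sufficiency, note that $e^{at}\zeta$ solves a system whose matrix differs from $\mathcal A$ by $O(a)$. Its resolvent is therefore uniformly bounded for small $a>0$. After subtraction of $e^{-t}\zeta(0)$, the initial function acts as an $L_2$ forcing. Hence $e^{at}\zeta$ and its derivative are uniformly bounded in $L_2$, and $e^{at}\zeta$ is uniformly bounded.

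Let $\Lambda$ be convolution with $e^{-t}$. For $0<\delta\le1$, put $P_\delta g(t)=\delta^{-1}\int_{t-\delta}^tg$. Differentiating $P_\delta g$ shows that $P_\delta=\Lambda W_\delta$ with $\|W_\delta\|\le3/\delta$. For a matrix signal $X$, put

$$\|X\|_*=\sup\Big\{\Big|\int_IX\,dt\Big|:\ I\subset[0,\infty)\text{ an interval of length at most }1\Big\}.$$

Take finitely many points $\varphi^b\in\Phi$ and measurable probability weights $\pi_b(t)$. A *$\delta$-chattering signal* $\tilde\phi$ equals $\varphi^b$ on a subinterval of length $\int_I\pi_b$ of each $I=[j\delta,(j+1)\delta)$. For every bounded function $X$ on $\Phi$,

$$\Big\|X(\tilde\phi)-\sum_b\pi_bX(\varphi^b)\Big\|_*\le4\delta\sup|X|,\tag{7}$$

because the difference has zero integral over each such $I$.

For operators, $O(\cdot)$ refers to the norm. All implied constants are uniform over admissible pairs. For fixed $h$, $\rho$ and dimensions, they depend polynomially on bounds for the given matrices and the given resolvent.

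**Lemma 1.** Suppose $\|\mathcal A\|,\|\mathcal R\|\le M$.

(a) We have $\mathcal R=\Lambda\mathcal R_1=\mathcal R_2\Lambda$ with $\mathcal R_1,\mathcal R_2=O(1)$. Both $(I-P_\delta)J\mathcal R$ and $(I-P_\delta)\mathcal R^*$ are $O(\delta^{1/2})$.

(b) Let $Y$ be causal and linear, with $\|Y\|\le M$ and $\|\mathcal RY\mathcal R\|\le\eta\le1/(2M)$. Then $\dot\zeta=\mathcal AJ\zeta+Y\zeta+f$ has resolvent $\mathcal R+O(\eta)$.

*Proof.* (a) Substitution in the differential equation verifies the factorizations with

$$\mathcal R_1=I+(I+\mathcal AJ)\mathcal R,\qquad \mathcal R_2=I+\mathcal R(I+\mathcal AJ).$$

It remains to treat $J\Lambda$ and $\Lambda^*$. Let $g=\Lambda f$, so that $\|\dot g\|\le\|f\|$. Put $\sigma(t)=t-\tau(t)$, with $\tau(t)=\tau(0)$ for $t<0$. This function is increasing. Let $V(t)=\int_{-\infty}^{\sigma(t)}|\dot g|^2$. For $0\le r\le\delta$, the Cauchy–Schwarz inequality gives

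$$|g(\sigma(t))-g(\sigma(t-r))|^2\le(1+h)\big(V(t)-V(t-r)\big).$$

The right side has integral $(1+h)r\|\dot g\|^2$. Averaging over $r$ gives $\|(I-P_\delta)g_\tau\|^2\le(1+h)\delta\|f\|^2$. The undelayed component is the case $\tau=0$.

For $g=\Lambda^*f$ we have $\|\dot g\|\le2\|f\|$ and $\sup|g|\le\|f\|$. The same argument applies on $t\ge\delta$, and the interval $[0,\delta]$ contributes at most $4\delta\|f\|^2$.

(b) Put $Z=\mathcal RY$. Then $\|Z^2\|\le1/2$, so $(I-Z)^{-1}=(I+Z)(I-Z^2)^{-1}=O(1)$. The solution, which is unique by Gronwall's inequality, is

$$(I-Z)^{-1}\mathcal Rf=\mathcal Rf+(I-Z)^{-1}\mathcal RY\mathcal Rf.\qquad\blacksquare$$

## 3. Main Results

We first show that the gain of a loop without feedthrough depends only on local averages of $\mathcal A$, $\mathcal B\mathcal B^T$ and $\mathcal C^T\mathcal C$.

**Lemma 2.** Consider two systems (6) with the same delay, with $\mathcal D=\mathcal D'=0$, and with coefficients bounded by $M$. Suppose that $\|\mathcal R\|\le M$ and

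$$\|\mathcal A'-\mathcal A\|_*,\quad\|\mathcal B'\mathcal B'^T-\mathcal B\mathcal B^T\|_*,\quad\|\mathcal C'^T\mathcal C'-\mathcal C^T\mathcal C\|_*\ \le\ \eta.$$

For small $\eta$, we have $\mathcal R'=\mathcal R+O(\eta^{1/3})$ and $\|\mathcal T'\|^2=\|\mathcal T\|^2+O(\eta^{1/3})$.

*Proof.* Let $X$ be any of the three differences. The kernel of $P_\delta^*XP_\delta$ at $(s,s')$ is $\delta^{-2}$ times the integral of $X$ over $[s,s+\delta]\cap[s',s'+\delta]$. It is bounded by $\eta/\delta^2$ and vanishes for $|s-s'|>\delta$. Hence $\|P_\delta^*XP_\delta\|\le2\eta/\delta$. Take $\delta=\eta^{2/3}$. Lemma 1(a) gives

$$U^*XV=O(\delta^{1/2}+\eta/\delta)=O(\eta^{1/3})\tag{8}$$

for $U,V\in\{J\mathcal R,\mathcal R^*\}$ of compatible sizes.

In particular, Lemma 1(b) applies with $Y=(\mathcal A'-\mathcal A)J$. This proves the first claim and gives $\|\mathcal T'\|^2=\|\mathcal C'J\mathcal R\mathcal B'\|^2+O(\eta^{1/3})$. Now use

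$$
\begin{aligned}
\|\mathcal C'J\mathcal R\mathcal B'\|^2&=\|\mathcal B'^T(J\mathcal R)^*\,\mathcal C'^T\mathcal C'\,(J\mathcal R)\mathcal B'\|,\\
\|\mathcal CJ\mathcal R\mathcal B'\|^2&=\|\mathcal CJ\,\mathcal R\,\mathcal B'\mathcal B'^T\,\mathcal R^*\,J^*\mathcal C^T\|.
\end{aligned}
$$

By (8), replacing $\mathcal C'$ by $\mathcal C$ in the first line and then $\mathcal B'$ by $\mathcal B$ in the second costs $O(\eta^{1/3})$. ∎

**Lemma 3.** Let $\Psi(t)$ be bounded and measurable, and let $k\ge1$. Define the LMS operator $L$ by

$$\dot v=-v+k\Psi^T(a-\Psi v),\qquad v(0)=0,\qquad La=\Psi v.$$

Then $\|L\|\le1$. For $\mathcal R$ as in Lemma 1 and constant matrices $K$ of compatible sizes,

$$\mathcal RK^T\Psi^T(I-L)=O(k^{-1/6}),\qquad (I-L)\Psi KJ\mathcal R=O(k^{-1/6}).\tag{9}$$

*Proof.* Multiplying by $v^T$ and integrating gives $\|v\|^2+k\|La\|^2\le k\|La\|\|a\|$. Thus $\|L\|\le1$ and $\|v\|\le k^{1/2}\|a\|$. Since $v=k\Lambda\Psi^T(I-L)a$, we obtain $\|\Lambda\Psi^T(I-L)\|\le k^{-1/2}$. The first estimate in (9) follows from $\mathcal R=\mathcal R_2\Lambda$.

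Next let $a=\Psi\Lambda f$ and $r=\Lambda f-v$. Then $\dot r=-r-k\Psi^T\Psi r+f$, so $\|r\|^2+k\|\Psi r\|^2\le\|r\|\|f\|$. Since $\Psi r=(I-L)a$, this gives $\|(I-L)\Psi\Lambda\|\le k^{-1/2}$. Write $J\mathcal R=(I-P_\delta)J\mathcal R+\Lambda W_\delta J\mathcal R$. The second operator in (9) is then $O(\delta^{1/2}+k^{-1/2}/\delta)$. Take $\delta=k^{-1/3}$. ∎

The next lemma moves all arbitrary dependence on $\phi$ into the state matrix of the compensator. Put $\Pi=\phi^T\otimes I$, where the size of $I$ is determined by context. Let $N(\phi)$ be a continuous matrix function such that

$$I,\ \ C,\ \ C_\tau,\ \ DB^T\quad\text{each have the form }N(\phi)K\text{ with }K\text{ constant}.\tag{10}$$

One such function is $N=\phi^T\otimes[\,I\ \ D(\phi)\,]$.

**Lemma 4.** Suppose that $R=DD^T>0$ on $\Phi$ and that $\mathcal K$ in (4) is stabilizing. For large $k$, the compensator

$$
\begin{aligned}
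\dot v_1&=-v_1+kN^TR^{-1}(y-Nv_1),\\
\dot x_f&=A_fx_f+B_fNv_1,\\
\dot v_2&=-v_2+k\Pi^T(u_0-\Pi v_2),\qquad u_0=C_fx_f+D_fNv_1,\\
u&=\Pi v_2
\end{aligned}\tag{11}
$$

is stabilizing and has level at most $\gamma(\mathcal K)+O(k^{-1/6})$.

*Proof.* Let (6) denote the loop with $\mathcal K$, with $\zeta=(x,x_f)$. Write the plant outputs as $y=\mathbf CJ\zeta+Dw$ and $e=\mathbf EJ\zeta+Hu$. There are constant matrices $K_1,\dots,K_4$ with

$$\mathbf C=NK_1,\qquad DB^T=NK_2,\qquad \mathbf E=\Pi K_3,\qquad G^T=\Pi K_4.$$

Let $L$ be the LMS operator for $\Psi=R^{-1/2}N$, and let $\ell$ be the one for $\Pi$. The operator $\ell$ acts identically on each component, so it commutes with constant matrices. In (11) we have $Nv_1=R^{1/2}LR^{-1/2}y$ and $u=\ell u_0$.

The matrix $\tilde D=R^{-1/2}D$ has orthonormal rows. Define a new disturbance

$$w'=(I-\tilde D^T\tilde D)w+\tilde D^TL\tilde Dw.$$

Its two terms are pointwise orthogonal, so $\|w'\|\le\|w\|$. With $Y_0=R^{1/2}(I-L)\Psi K_1J$, direct substitution gives

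$$Nv_1=\mathbf CJ\zeta+Dw'-Y_0\zeta,\qquad B(w-w')=K_2^T\Psi^T(I-L)\tilde Dw.$$

In the new loop, $\zeta$ therefore satisfies

$$
\dot\zeta=\mathcal AJ\zeta+\mathcal Bw'-\begin{bmatrix}GD_f\\B_f\end{bmatrix}Y_0\zeta
+\begin{bmatrix}I\\0\end{bmatrix}\Big(K_2^T\Psi^T(I-L)\tilde Dw-K_4^T\Pi^T(I-\ell)u_0\Big).\tag{12}
$$

The map $(\zeta,w)\mapsto u_0$ is causal and bounded uniformly in $k$. So (12) has the form

$$\dot\zeta=\mathcal AJ\zeta+Y\zeta+\mathcal Bw'+Y'w,\qquad Y,Y'=O(1).$$

By (9), the operators $Y_0\mathcal R$, $\mathcal RY\mathcal R$ and $\mathcal RY'$ are $O(k^{-1/6})$. Lemma 1(b) gives $\|\zeta-\mathcal R\mathcal Bw'\|=O(k^{-1/6})\|w\|$.

Since $\ell$ commutes with $H$,

$$e=\ell(\mathbf EJ\zeta+Hu_0)+(I-\ell)\mathbf EJ\zeta.\tag{13}$$

Here $\mathbf EJ\zeta+Hu_0=\mathcal CJ\zeta+\mathcal Dw'-HD_fY_0\zeta$. Applying (9) again gives $\|e-\ell\mathcal Tw'\|=O(k^{-1/6})\|w\|$. The gain bound follows because $\|\ell\mathcal Tw'\|\le\gamma(\mathcal K)\|w\|$.

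For stability, add $L_2$ forcings to all state equations. The equations for $v_1$ and $v_2$ have symmetric state matrices that are at most $-I$. Their forcings therefore enter (12) through operators of norm $O(1)$. Lemma 1(b) bounds $\zeta$, and (11) then bounds $v_1$ and $v_2$. The full resolvent is $O(k)$. ∎

We now remove the arbitrary dependence from the state matrix.

**Lemma 5.** Let $\dot\xi=F(\phi)\xi+B_c(\phi)y$, $u=C_c(\phi)\xi$ be a stabilizing scheduled compensator with level $\gamma$. Suppose that $\operatorname{span}(n)$ contains all entries of $B_c$, $C_c$, $\mathcal B\mathcal B^T$ and $\mathcal C^T\mathcal C$, and all entries of $\mathcal A$ outside the block $F$. Then $\gamma[n]\le\gamma$.

*Proof.* **Step 1: a polynomial substitute for $F$.** Let $\Omega=\operatorname{conv}n(\Phi)$, a compact convex subset of $\Delta_c$. Fix an integer $d\ge1$. For each multi-index $\alpha\in\mathbb N^c$ with $|\alpha|=d$, let $\bar n_\alpha$ be the point of $\Omega$ nearest to $\alpha/d$. Choose a finitely supported probability measure $\nu_\alpha$ on $\Phi$ with $\int n\,d\nu_\alpha=\bar n_\alpha$, and put $F_\alpha=\int F\,d\nu_\alpha$. For $\mu\in\Omega$, define the Bernstein sums

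$$\nu_\mu=\sum_{|\alpha|=d}\binom d\alpha\mu^\alpha\nu_\alpha,\qquad F^\sharp(\mu)=\int F\,d\nu_\mu=\sum_{|\alpha|=d}\binom d\alpha\mu^\alpha F_\alpha.$$

Then $\nu_\mu$ is a probability measure, so $|F^\sharp(\mu)|\le\sup|F|$. Projection onto $\Omega$ is nonexpansive and fixes $\mu$. The variance formula for the multinomial distribution therefore gives

$$\Big|\int n\,d\nu_\mu-\mu\Big|\le\sum_{|\alpha|=d}\binom d\alpha\mu^\alpha\,|\alpha/d-\mu|\le d^{-1/2}.\tag{14}$$

**Step 2: comparison with another membership trajectory.** Let $(\phi,\tau)$ be admissible and let $\lambda\ge d$. Define $\mu(t)$ by

$$\dot\mu=\lambda(n(\phi)-\mu),\qquad \mu(0)\in\Omega.$$

Then $\mu(t)\in\Omega$ and $\|\mu-n(\phi)\|_*\le2/\lambda$. Let $\tilde\phi$ be a $(1/d)$-chattering signal for the weights of $\nu_{\mu(t)}$. By (7) and (14),

$$\|n(\tilde\phi)-n(\phi)\|_*\le7d^{-1/2},\qquad \|F(\tilde\phi)-F^\sharp(\mu)\|_*=O(1/d).$$

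Define the *auxiliary loop* as the closed loop for $(\phi,\tau)$ with $F(\phi)$ replaced by $F^\sharp(\mu)$. Compare it with the original closed loop for the admissible pair $(\tilde\phi,\tau)$. Apart from the block $F$, all data in Lemma 2 are fixed linear functions of $n$. So that lemma applies with $\eta=O(d^{-1/2})$.

For large $d$, the auxiliary loop thus has resolvent $\mathcal R^\sharp=O(1)$ and squared gain at most $\gamma^2+O(d^{-1/6})$. These bounds are uniform in $(\phi,\tau)$ and in $\lambda\ge d$.

**Step 3: a fuzzy realization.** Let $\mathbf e_j$ be the $j$th unit multi-index. Consider the compensator

$$
\begin{aligned}
\dot q_0&=\sum_{|\alpha|=d}\binom d\alpha F_\alpha q_\alpha+B_c(\phi)y,\qquad u=C_c(\phi)q_0,\\
\dot q_\alpha&=\lambda\sum_{j:\,\alpha_j>0}\alpha_j\big(n_j(\phi)q_{\alpha-\mathbf e_j}-q_\alpha\big),\qquad 1\le|\alpha|\le d.
\end{aligned}\tag{15}
$$

All its coefficients lie in $\operatorname{span}(n)$, so it has the form (3).

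With zero initial data, $q_\alpha$ is the output of a unit-gain low-pass filter. The input of that filter is a convex combination of the signals $n_jq_{\alpha-\mathbf e_j}$. Hence $\|q_\alpha\|\le\|q_0\|$ by induction.

The monomials $\mu^\alpha$ satisfy the second line of (15). The residuals $r_\alpha=q_\alpha-\mu^\alpha q_0$ therefore satisfy $r_0=0$, $r_\alpha(0)=0$ and

$$\dot r_\alpha=\lambda\sum_j\alpha_j(n_jr_{\alpha-\mathbf e_j}-r_\alpha)-\mu^\alpha\dot q_0.$$

The same induction gives $\|r_\alpha\|\le|\alpha|\,\|\dot q_0\|/\lambda$.

The equations for $(x,q_0)$ are those of the auxiliary loop plus the causal term $Yq_0=\sum_{|\alpha|=d}\binom d\alpha F_\alpha r_\alpha$. We have shown that $\|Y\|\le\kappa_d$ and $\|Y\Lambda\|\le\kappa_d/\lambda$, with $\kappa_d$ independent of $\lambda$. Fix $d$ and let $\lambda\to\infty$. By Lemma 1, the resolvent for $(x,q_0)$ differs from $\mathcal R^\sharp$ by $o(1)$, uniformly over admissible pairs.

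Forcings in the other equations of (15) pass through a uniformly stable triangular system, so the full resolvent is uniformly bounded too. Thus (15) is stabilizing, with squared level at most $\gamma^2+O(d^{-1/6})+o(1)$. Choose first $d$ and then $\lambda$ large. ∎

**Remark 1.** The proof does not approximate the output of the given compensator. It bounds the gain of (15) along $\phi$ by the gain of the given compensator along a different trajectory $\tilde\phi$. This is why $n$ need not approximate $F$.

To state the main theorem, take $N=\phi^T\otimes[\,I\ \ D(\phi)\,]$ and $R_\theta=DD^T+\theta^2I$. Whenever $R_\theta>0$ on $\Phi$, let $\mathcal S_\theta$ be the span of the products $\phi_i\phi_j$ and the entries of $N^TR_\theta^{-1}N$. Since $\sum_i\phi_i=1$, this space contains all polynomials of degree at most two.

**Theorem 1.** Consider any plant (1), any compact $\Phi\subset\Delta_p$, and the delays (2).

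(a) If $D_1=\dots=D_p$, then the $p(p+1)/2$ membership functions

$$\phi_i^2\quad(1\le i\le p),\qquad 2\phi_i\phi_j\quad(1\le i<j\le p)$$

are lossless. So is every $n$ whose span contains them.

(b) If $DD^T>0$ on $\Phi$, then every $n$ with $\operatorname{span}(n)\supset\mathcal S_0$ is lossless.

(c) With no assumption on the $D_i$, we have $\gamma_c=\gamma_*$ whenever

$$c\ \ge\ \min\left\{\binom{p+3}4\binom{m+1}2,\ \ \binom{p+1}2\left(1+\binom{m+m_w+1}2\right)\right\}.$$

*Proof.* There is nothing to prove if $\gamma_*=\infty$. Let $\mathcal K$ be any stabilizing scheduled compensator.

We begin with (b). Write (11) in the form of Lemma 5, with

$$\xi=(v_1,x_f,v_2),\qquad B_c=\begin{bmatrix}kN^TR^{-1}\\0\\0\end{bmatrix},\qquad C_c=[\,0\ \ 0\ \ \Pi\,].$$

The blocks to be checked in that lemma fall into two groups.

- The blocks $A$, $A_\tau$, $C_c$, $GC_c$, $BB^T$ and $\mathcal C^T\mathcal C$ have degree at most two in $\phi$.
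- The nonzero parts of $B_c$, $B_cC$, $B_cC_\tau$, $B_cDB^T$ and $B_cRB_c^T$ equal $N^TR^{-1}N$ times constant matrices, by (10).

All these entries lie in $\mathcal S_0$. Lemmas 4 and 5 give $\gamma[n]\le\gamma(\mathcal K)+O(k^{-1/6})$. Letting $k\to\infty$ and taking the infimum over $\mathcal K$ proves (b).

For general $D$, add a fictitious noise $\theta w_2$ to $y$. This replaces $D$ by $[\,D\ \ \theta I\,]$ and $B$ by $[\,B\ \ 0\,]$. It preserves stability and raises the level of $\mathcal K$ by $O(\theta)$. The product $DB^T$ is unchanged, so the same $N$ satisfies (10). Apply the argument above to the enlarged plant and then set $w_2=0$. This gives

$$\gamma[n]\le\gamma(\mathcal K)+O(\theta)\quad\text{whenever }\operatorname{span}(n)\supset\mathcal S_\theta.\tag{16}$$

If $D$ is constant, $\mathcal S_\theta$ is the span of the $\phi_i\phi_j$ for every $\theta>0$. Letting $\theta\to0$ proves (a).

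For (c), we bound $\dim\mathcal S_\theta$. Every generator is a sum of entries of $R_\theta^{-1}$ multiplied by polynomials of degree at most four. For $\phi_i\phi_j$ this follows from $1=\operatorname{tr}(R_\theta R_\theta^{-1})/m$. Counting gives the first expression in (c). Every generator is also $\phi_i\phi_j$ times either $1$ or an entry of the symmetric matrix $[\,I\ \ D\,]^TR_\theta^{-1}[\,I\ \ D\,]$. This gives the second expression.

So we can choose continuous functions $f_1,\dots,f_{c-1}$ with $|f_j|\le1$ that, together with $1$, span $\mathcal S_\theta$. Put $n_j=(1+f_j)/(2c)$ for $j<c$ and $n_c=1-\sum_{j<c}n_j$. These are membership functions spanning $\mathcal S_\theta$. Now let $\theta\to0$ in (16). ∎

**Remark 2.** If $\mathcal K$ has order $m_f$, the constructed compensator has order $\big(m_f+p(m+m_w+m_u)\big)\binom{d+c}c$. In cases (a) and (b), fix the plant, $\mathcal K$ and $n$. The estimates above give the level $\gamma(\mathcal K)+\varepsilon$ with $k$, $d$ and (if needed) $1/\theta$ polynomial in $1/\varepsilon$. The order is then polynomial in $1/\varepsilon$. We do not claim that it is minimal, and the gains $k$ and $\lambda$ can be very large.

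**Remark 3.** The formulas (11) and (15) use no plant matrix other than $D$, and all estimates are uniform over bounded plant data. Part (a) therefore also holds when one compensator must serve a bounded family of plants with common $D$ and $H$, with stability uniform over the family. This covers true membership values $W\phi(t)$, where $W$ is an unknown constant column-stochastic matrix.

We next prove lower bounds.

**Theorem 2.** Let $\Phi=\Delta_p$.

(a) For each $p\ge2$ there is a stable, delay-free filtering plant with $D_i=I$ and $\gamma_*=0$ such that

$$\gamma_c\ge\frac1{3p^4}\qquad\text{for all }c<\frac{p(p+1)}2.$$

This lower bound on $\gamma$ in (5) also holds for memberships $n(\phi,x_f,t)$ that are continuous and locally Lipschitz in $x_f$. For the same plant, $n(\phi)$ is lossless if and only if its span contains every $\phi_i\phi_j$.

(b) For each $p\ge3$ and $m\ge2$ there is a stable, delay-free filtering plant with at most $m$ outputs and at most $m$ noise inputs such that

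$$\gamma_c>0=\gamma_*\qquad\text{for all }c<\binom{p-1}2\lfloor m/2\rfloor^2.$$

*Proof.* Both plants have the form

$$
\begin{aligned}
\dot x_0&=-\operatorname{diag}(1,\dots,r)x_0+\mathbf 1w_0,& y_0&=w_0,\\
\dot z&=-z+\phi\otimes w_1,& y_1&=C_0(\phi)x_0+D_0(\phi)w_1.
\end{aligned}\tag{17}
$$

Here $\mathbf 1$ is the all-ones vector and $D_0(\phi)$ is invertible. A filter that copies the state equations, using $w_0=y_0$ and $w_1=D_0^{-1}(y_1-C_0x_0)$, is stable and has zero error. Thus $\gamma_*=0$.

Take a $c$-rule filter satisfying (5). Apply $w_0=1$ and $w_1=-D_0^{-1}C_0x_0$ on $[0,T]$. Then $|w|\le\bar w$ for a constant $\bar w$. Both $x_0$ and $y\equiv(1,0)$ are independent of $\phi$, while

$$z=-\Lambda[X(\phi)x_0],\qquad X(\phi)=\phi\otimes\big(D_0(\phi)^{-1}C_0(\phi)\big).$$

Fix points $\varphi^1,\dots,\varphi^Q$. Let $\bar x_f$ solve the filter equation with its memberships replaced by their average over these points. Suppose that $\beta(t)\in\mathbb R^Q$ is measurable and

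$$\sum_b\beta_b(t)\,n(\varphi^b,\bar x_f(t),t)=0,\qquad\sum_b|\beta_b(t)|=2.\tag{18}$$

If $c<Q$, such a $\beta$ exists: normalize the first nonzero column of the orthogonal projector onto the kernel of the $c\times Q$ matrix of membership values.

Summing the components in (18) gives $\sum_b\beta_b=0$, so $|\beta_b|\le1$. Hence $\pi_b^\pm=(1\pm\beta_b)/Q$ are probability weights. Drive the system by their $\delta$-chattering signals and let $\delta\to0$.

By (18), $\bar x_f$ solves the averaged filter equation for both signs. By (7) and Gronwall's inequality, the filter state converges to $\bar x_f$ uniformly on $[0,T]$. By (18) again, $z_f$ has the same weak limit for both signs. The two limits of $z$ differ by $(2/Q)\Lambda[X_\beta x_0]$, where $X_\beta=\sum_b\beta_bX(\varphi^b)$. Weak lower semicontinuity of the norm and the triangle inequality now give

$$\|\Lambda[X_\beta x_0]\|_{L_2[0,T]}\le Q\,\gamma\,\bar w\sqrt T.\tag{19}$$

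(a) Take $r=1$, $C_0=\phi$ and $D_0=I_p$. Then $X$ has entries $\phi_i\phi_j$, $x_0=1-e^{-t}$, and we may take $\bar w=\sqrt2$. Use the $Q=p(p+1)/2$ vertices and edge midpoints of $\Delta_p$, with coefficients $\beta_i$ and $\beta_{ij}$ respectively. Then

$$\beta_{ij}=4X_{\beta,ij}\quad(i<j),\qquad \beta_i=X_{\beta,ii}-\sum_{j\ne i}X_{\beta,ij}.$$

It follows that $2=\sum_b|\beta_b|\le3\sum_{i,j}|X_{\beta,ij}|$. So some entry satisfies $\int_0^T|X_{\beta,ij}|\,dt\ge2T/(3p^2)$. Change the sign of $\beta(t)$ pointwise to make this entry nonnegative, which preserves (18). Since $|X_{\beta,ij}|\le2$,

$$\int_0^T\Lambda[X_{\beta,ij}x_0]\,dt\ge\frac{2T}{3p^2}-4.$$

By (19) and the Cauchy–Schwarz inequality, the left side is at most $\sqrt2\,Q\gamma T$. Letting $T\to\infty$ and using $Q\le p^2$ gives $\gamma\ge1/(3p^4)$.

Now suppose that $n=n(\phi)$ and $\phi_i\phi_j\notin\operatorname{span}(n)$. Point evaluations span the dual of any finite-dimensional space of functions. So there are points and a constant $\beta$ satisfying (18) with $X_\beta\ne0$. Then (19) gives $\gamma[n]>0$. The converse is Theorem 1(a).

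(b) Put $s=\lfloor m/2\rfloor$. Let $D_0$ be lower bidiagonal of size $2s-1$ with unit diagonal. Its subdiagonal consists of $s-1$ entries $-\phi_1$ followed by $s-1$ entries $-\phi_2$. Then $y$ and $w$ have dimension $2s\le m$. The entries of $D_0^{-1}$ include $\phi_1^a\phi_2^b$ for all $0\le a,b<s$.

Take $C_0=\phi^T\otimes I$ and $r=p(2s-1)$. The span of the entries of $X$ contains each such $\phi_1^a\phi_2^b$ times each monomial of degree at most two in $\phi_3,\dots,\phi_{p-1}$. Since $\phi_1,\dots,\phi_{p-1}$ are free coordinates, this span has dimension $Q\ge s^2\binom{p-1}2$.

Choose $Q$ points for which the matrices $X(\varphi^b)$ are linearly independent. For $c<Q$, a constant $\beta$ satisfies (18). The components $(1-e^{-jt})/j$ of $x_0$ are linearly independent functions. Hence $\beta\mapsto\|\Lambda[X_\beta x_0]\|_{L_2[0,1]}$ is a norm on $\mathbb R^Q$, and it has a positive minimum on $\sum_b|\beta_b|=2$. By (19), $\gamma$ has a positive lower bound independent of $n$ and of the filter. ∎

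**Remark 4.** With a common $D$, Theorems 1 and 2 show that the worst-case number of rules is exactly $p(p+1)/2$. With rule-dependent $D$ and at most $m$ outputs and $m$ noise inputs, it lies between $\binom{p-1}2\lfloor m/2\rfloor^2$ and $\binom{p+1}2(2m^2+m+1)$ for $p\ge3$, $m\ge2$.

Like the conditions of Ma et al. (2022), the results so far use no bound on $\dot\phi$. The last theorem shows how many rules such a bound saves.

**Theorem 3.** Fix $\upsilon\ge0$. Restrict the admissible $\phi$ to be $\upsilon$-Lipschitz, and restrict the matrices in (4) to be continuous. Then the matched choice $n=\phi$ is lossless for every plant (1). For $\Phi=\Delta_p$ with $p\ge2$, there is a filtering plant with $D_i=1$, $\gamma_*=0$ and $\gamma_c\ge1/p$ for all $c<p$.

*Proof.* Write a stabilizing compensator as $(u,\dot x_f)=K(\phi)(x_f,y)$. By the Weierstrass theorem and Lemma 1(b), we may take $K$ polynomial at an arbitrarily small cost in level. Since $\sum_i\phi_i=1$, we may write

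$$K=\sum K_{i_1\dots i_d}\,\phi_{i_1}\cdots\phi_{i_d},\qquad d\ge1.$$

Let $\Lambda_\lambda$ be convolution with $\lambda e^{-\lambda t}$, and put $\ell=\Lambda_\lambda^d$. Consider

$$(u,\dot x_f)=\sum K_{i_1\dots i_d}(\Lambda_\lambda\phi_{i_1})\cdots(\Lambda_\lambda\phi_{i_d})(x_f,y).\tag{20}$$

Giving each factor $\Lambda_\lambda$ its own state realizes (20) in the form (3) with $n=\phi$.

The commutator of $\Lambda_\lambda$ and $\phi_i$ has kernel bounded by $\upsilon\lambda(t-s)e^{-\lambda(t-s)}$, so its norm is at most $\upsilon/\lambda$. Hence the operator in (20) is $\ell K(\phi)+O(1/\lambda)$, and $\ell$ commutes with $G$ and $\mathbf E$ up to $O(1/\lambda)$. Also $\|\ell\|\le1$ and $(I-\ell)\Lambda=\Lambda(I-\ell)=O(1/\lambda)$. As in Lemma 3, it follows that

$$\mathcal R\operatorname{diag}(G,I)(I-\ell)\to0,\qquad (I-\ell)\mathbf EJ\mathcal R\to0$$

uniformly as $\lambda\to\infty$.

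The new equation for $\zeta=(x,x_f)$ is the old one plus the term

$$\operatorname{diag}(G,I)\big[(\ell-I)K+O(1/\lambda)\big](x_f,y).$$

Lemma 1(b) gives $\|\zeta-\mathcal R\mathcal Bw\|=o(1)\|w\|$. Identity (13) holds with $u_0=C_fx_f+D_fy$, up to $O(1/\lambda)\|w\|$. Hence $\|e-\ell\mathcal Tw\|=o(1)\|w\|$. The added states form stable cascades, so stability follows as in Lemma 5. This proves losslessness.

For the lower bound, take $\dot z=-z+\phi w$ and $y=w$, with $z\in\mathbb R^p$. A matched copy has zero error. The simplex contains a $(p-2)$-sphere of radius $1/p$. If $c<p$, then $n$ maps this sphere continuously into an affine space of dimension at most $p-2$. By the Borsuk–Ulam theorem, such a map agrees at two antipodal points $\varphi^\pm$.

With $w=1$ and $\phi\equiv\varphi^\pm$, the filter outputs coincide, while $z(t)\to\varphi^\pm$. Letting $T\to\infty$ in (5) gives $2\gamma\ge|\varphi^+-\varphi^-|=2/p$. ∎

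## 4. Examples

Both examples are worked out in closed form, with no rate bound on $\phi$.

### 4.1 Example 1

Let $\Phi=\Delta_2$ and $\sigma=\phi_1-\phi_2\in[-1,1]$. Consider

$$\dot x_0=-x_0+w_0,\qquad \dot z=-z+\sigma w_1,\qquad y_0=w_0,\qquad y_1=\sigma x_0+w_1,$$

together with the filters

$$\dot{\hat x}_0=-\hat x_0+y_0,\qquad \dot z_f=-z_f+b\sigma y_1-a\hat x_0.$$

The error satisfies $\dot e=-e+(1-b)\sigma w_1+(a-b\sigma^2)x_0$. Since $\|x_0\|\le\|w_0\|$, the squared level is at most

$$\max_{|\sigma|\le1}\big[(1-b)^2\sigma^2+(a-b\sigma^2)^2\big].$$

This gives the upper bounds in Table 1.

**Table 1.** Exact optimal levels over filters of all orders.

| Membership functions | $(a,b)$ | $\gamma[n]$ |
|---|---|---|
| one rule | $(0,\,0)$ | $1$ |
| matched: $\phi_1,\ \phi_2$ | $(\sqrt2-1,\ 1/\sqrt2)$ | $\sqrt2-1$ |
| $\phi_1^2,\ 2\phi_1\phi_2,\ \phi_2^2$ | $(\sigma^2,\,1)$ | $0$ |

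For the lower bound in the first row, take $w=(0,1)$ and $\sigma\equiv\pm1$. The measurements agree while $z\to\pm1$, so $\gamma\ge1$.

For the second row, take $w=(1,-\sigma x_0)$. Compare $\sigma\equiv0$ with equal-weight chattering between $\pm1$. In the chattering limit, a matched filter gives the same output in both cases. The steady values of $z$ are $0$ and $-1$, and those of $|w|$ are $1$ and $\sqrt2$. Hence $1\le(1+\sqrt2)\gamma$.

**Remark 5.** No improvement of the Lyapunov analysis can bring a matched filter below $\sqrt2-1$ on this plant. One additional rule removes the error.

### 4.2 Example 2

The first example of Ma et al. (2022) is a two-rule delayed plant with scalar $y$ and $w$, and with $D_1=0.3$, $D_2=-0.6$. By Theorem 1(c), $\gamma_5=\gamma_*$ for every $\Phi$, every $h$ and every $\rho<1$.

For $t\ge0$, its membership values lie in $\Phi=\{0.5\le\phi_1\le0.53\}$. On this set the five rules can be written down. Put $\chi=(\phi_1-0.5)/0.03\in[0,1]$, so that $|D(\phi)|=0.15(1-\chi)+0.123\chi$. Multiplying $D^2$ by $(\chi+(1-\chi))^2$ gives

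$$D(\phi)^2=\sum_{j=0}^4r_j\,\chi^j(1-\chi)^{4-j},\qquad r_j>0.$$

The five functions

$$n_{j+1}(\phi)=\frac{r_j\,\chi^j(1-\chi)^{4-j}}{D(\phi)^2},\qquad j=0,\dots,4,$$

are nonnegative and sum to one. They span $\mathcal S_0=\operatorname{span}\{D^{-2},D^{-1},1,D,D^2\}$. By Theorem 1(b), no other membership functions $n(\phi)$, however many, give a lower optimal level.

## 5. Conclusions

For T–S time-delay plants with measured membership values and $\dot\tau\le\rho<1$, a fixed finite number of rules reaches the optimal level of linear scheduled filtering and control to any accuracy, provided the order is free. Without a rate bound on the membership values, the worst-case number is $p(p+1)/2$ for a common noise feedthrough matrix. It is $\Theta(p^2m^2)$ for rule-dependent feedthrough of size at most $m\times m$, when $p\ge3$ and $m\ge2$. With a rate bound and continuous scheduling, it is $p$.

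These results settle the choice of membership functions but do not compute $\gamma_*$. The benchmark excludes nonlinear compensators and those scheduled on past membership values. The least order needed for a given accuracy remains open, as does the exact count for rule-dependent feedthrough.

## References

P. Apkarian, P. Gahinet and G. Becker. Self-scheduled $H_\infty$ control of linear parameter-varying systems: a design example. *Automatica*, 31(9), 1251–1261, 1995.

G. Becker and A. Packard. Robust performance of linear parametrically varying systems using parametrically-dependent linear feedback. *Systems & Control Letters*, 23(3), 205–215, 1994.

F. Blanchini, S. Miani and F. Mesquine. A separation principle for linear switching systems and parametrization of all stabilizing controllers. *IEEE Transactions on Automatic Control*, 54(2), 279–292, 2009.

R. W. Brockett. Volterra series and geometric control theory. *Automatica*, 12(2), 167–176, 1976.

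B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2), 267–280, 1996.

S. J. Huang, X. Q. He and N. N. Zhang. New results on $H_\infty$ filter design for nonlinear systems with time delay via T–S fuzzy models. *IEEE Transactions on Fuzzy Systems*, 19(1), 193–199, 2011.

H. K. Lam and M. Narimani. Stability analysis and performance design for fuzzy-model-based control system under imperfect premise matching. *IEEE Transactions on Fuzzy Systems*, 17(4), 949–961, 2009.

J. Li, H. O. Wang, D. Niemann and K. Tanaka. Dynamic parallel distributed compensation for Takagi–Sugeno fuzzy systems: an LMI approach. *Information Sciences*, 123, 201–221, 2000.

C. Lin, Q. G. Wang, T. H. Lee and B. Chen. $H_\infty$ filter design for nonlinear systems with time-delay through T–S fuzzy model approach. *IEEE Transactions on Fuzzy Systems*, 16(3), 739–746, 2008.

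Q. Ma, H. Xia, L. Li and G. Ma. A new fuzzy $H_\infty$ filter design for nonlinear time-delay systems with mismatched premise membership functions. arXiv preprint, September 2022.

T. J. Meijer, V. S. Dolk and W. P. M. H. Heemels. Efficient Lyapunov-based stabilizability and detectability tests: from LTI to LPV systems. arXiv:2303.10633, 2023.

J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.
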